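# Generic Convergence of the Modified Evolution Partial Differential Equation for Nonconvex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

*Abstract:* **The Modified Evolution Partial Differential Equation (MEPDE) is meant to carry an arbitrary guess to an extremal of an Optimal Control Problem (OCP). When the Hamiltonian is not convex in the control, its solutions may have no limit, even for polynomial data. We prove that this failure is exceptional among problems. Take any OCP with twice differentiable data, fixed terminal time and terminal equality constraints, and fix a control bound. After a Baire-generic perturbation of the running cost, integrable in time and $C^2$ in the state and control, every bounded and uniformly controllable evolution that respects the bound converges to a single extremal, whatever its initial guess. Neither convexity nor analyticity is assumed. Without terminal constraints, generic continuous perturbations of the running cost and $C^2$ perturbations of the terminal cost suffice. For a generic continuous initial control, the limit also satisfies the strengthened Legendre–Clebsch condition almost everywhere. An analytic example shows that a generic guess cannot replace the generic cost.**

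## I. Introduction

Descent in the space of controls has been used to solve Optimal Control Problems (OCPs) since the work of Kelley [1] and of Bryson and Denham [2]. Its standard analysis shows that the residual of the optimality conditions tends to zero. This does not show that the controls converge. If the Hamiltonian has several critical points in the control, an extremal may select a different one at each time. The extremals then need not form a compact set, and the linearized optimality system need not be Fredholm.

The Variation Evolving Method (VEM) is a continuous descent method. Zhang, He and Liao [3] extended it to infeasible guesses for problems with terminal constraints, through the Modified Evolution Partial Differential Equation (MEPDE). They asked whether the evolution must approach an equilibrium or could instead keep cycling, and they argued for convergence with a Lyapunov functional. In infinite dimensions such a functional does not by itself produce a limit.

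Known convergence theorems use additional structure. In finite dimensions, analyticity and a constraint qualification suffice for a closely related flow [4]. The Łojasiewicz–Simon method [5] gives convergence for analytic control-linear systems with quadratic control cost [6], and for an analytic model of deep learning under a coercivity condition [7]. For a nonconvex cost, the scalar problem $\dot x=u$ with fixed endpoints is already delicate. Its evolution equation is a model of viscoelasticity, and it converges under the nondegeneracy conditions of Andrews and Ball [8] and of Ball and Şengül [9]. Park and Pego [10] showed that it can fail to converge for a quartic cost. We know of no convergence theorem covering general dynamics and an arbitrary nonconvex Hamiltonian.

This paper proves one for generic costs. We add to the running cost a state term $k(t,x)$ and a tracking term $\frac12b(t)|u-c(t)|^2$ with $|c|\le r$. For a generic choice, every bounded, uniformly controllable evolution with $|u|\le r$ converges (Theorem 1). One perturbation serves all such evolutions, and it may be arbitrarily small in $L^1$ in time. Without terminal constraints, the perturbation can be uniformly small and continuous (Theorem 2). A generic continuous initial control leads to a limit that is a strict local minimizer of the Hamiltonian at almost every time (Theorem 3).

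Sard's theorem cannot be applied directly, because the selection of critical points is an infinite-dimensional parameter. We instead build three perturbations. A rapidly varying tracking term makes slow motion along extremals linear at small scales, uniformly in the selection. A corrugated state cost then pins the state at finitely many times. Short intervals with a strongly convex cost pin the costate. The use of irregularity to remove degeneracy is inspired by Refs. [11] and [12]. The cube count in Lemma 2 is in the spirit of quantitative Sard theory [13], and Lemma 4 adapts the stable-manifold argument for avoiding saddles [14].

Throughout, the terminal time is fixed and the terminal constraints are equalities. *Generic* means belonging to a countable intersection of open dense sets. Section II recalls the MEPDE, Section III proves the theorems, and Section IV gives examples.

## II. Preliminaries

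### A. Problem definition

**Problem 1**: Minimize

$$J=\varphi(x(1))+\int_0^1\Big(L(t,x,u)+k(t,x)+\tfrac12b(t)|u|^2-d(t)\cdot u\Big)\,\mathrm dt \tag{1}$$

subject to

$$\dot x=f(t,x,u),\qquad x(0)=x_{\rm in},\qquad g(x(1))=0 .\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^q$, with $q=0$ allowed. The functions $f,L$ and their derivatives in $(x,u)$ up to order two are continuous, and $\varphi,g\in C^2$.

Fix $r>0$. The perturbation $p=(k,b,d)$ belongs to

$$\mathcal P_r=\{k\in L^1([0,1];C_b^2(\mathbb R^n)),\ b\in L^1,\ d\in L^1:\ |d|\le rb\ \text{a.e.}\},$$

with norm $\|p\|=\int_0^1(\|k(t)\|_{C^2}+|b|+|d|)\,\mathrm dt$. This is a closed convex cone, and hence a complete metric space. Its elements that are continuous in time are dense. Writing $d=bc$ turns the last two terms of Eq. (1) into $\frac12b|u-c|^2$, up to a term independent of $(x,u)$.

Put $z=(x,\lambda)$ and

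$$\mathcal H=L+\lambda\cdot f,\qquad H=\mathcal H+k+\tfrac12b|u|^2-d\cdot u .$$

An *extremal* is a quadruple $(x,u,\lambda,\pi)$ satisfying Eq. (2), $H_u=0$ a.e., and

$$\dot\lambda=-H_x,\qquad \lambda(1)=\varphi_x+g_x^{\mathrm T}\pi .\tag{3}$$

For a pair $(x,u)$, let $\Phi(t,s)$ be the transition matrix of $f_x$. The controllability Gramian is

$$M(x,u)=g_x\Big(\int_0^1\Phi(1,t)f_uf_u^{\mathrm T}\Phi(1,t)^{\mathrm T}\,\mathrm dt\Big)g_x^{\mathrm T}.$$

### B. The MEPDE

Let $e_0=x(0)-x_{\rm in}$ and $e_f=\dot x-f$. A linear change of the control variable reduces the symmetric positive-definite control gain of Ref. [3] to the identity. After an integration by parts, the MEPDE in the variation time $\tau$ reads

$$\partial_\tau u=-H_u,\qquad \partial_\tau e_0=-K_0e_0,\qquad \partial_\tau e_f=-K_fe_f . \tag{4}$$

The costate solves Eq. (3) at each $\tau$, and $\pi$ is chosen so that $\partial_\tau g=-K_gg$. The gains $K_0,K_f,K_g$ are positive definite. If $\hat H_u$ denotes $H_u$ evaluated with the costate for $\pi=0$, then

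$$M\pi=K_gg-g_x\Big(\Phi(1,0)K_0e_0+\int_0^1\Phi(1,t)(f_u\hat H_u+K_fe_f)\,\mathrm dt\Big). \tag{5}$$

A *guess* consists of a Lipschitz state $x(\cdot,0)$ and a bounded measurable control $u(\cdot,0)$. The control equation is understood for a.e. $t$.

The state is determined by $u$ and the two defects, so the system has the form $\partial_\tau u=-bu+d-G(\tau,u)$. The map $G$ is locally Lipschitz on $L^\infty$ wherever $M$ is invertible. Since $0<e^{-\tau b}\le1$, Picard iteration in Duhamel's formula gives a unique local solution. It continues as long as $x$, $u$ and $M^{-1}$ stay bounded.

**Assumption 1**: The evolution exists for all $\tau\ge0$, and $x$, $u$ and $M^{-1}$ are bounded uniformly in $\tau$.

Such an evolution is called *regular*. The bound on $M^{-1}$ is the uniform version of the controllability assumption of Ref. [3], and it is void when $q=0$.

**Lemma 1**: Along a regular evolution, $\pi$ and $z$ are bounded and $z$ is uniformly continuous on $[0,1]\times[0,\infty)$. For a given problem and gains, the bounds and the modulus depend only on the bounds in Assumption 1 and the Lipschitz constant of the guess. Moreover,

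$$\lim_{T\to\infty}\int_0^1\sup_{\tau\ge T}|H_u(t,\tau)|\,\mathrm dt=0 .\tag{6}$$

**Proof**: Eqs. (3) and (5) bound $\pi$ and $\lambda$. They also give $|\dot z|\le C(1+\|k(t)\|_{C^2})$ and $|\partial_\tau u|\le C(1+b(t))$. Hence

$$\int_0^1(1+b)|u(t,\tau)-u(t,\tau')|\,\mathrm dt\le C\int_0^1(1+b)\min\{1,(1+b)|\tau-\tau'|\}\,\mathrm dt ,$$

and the right side tends to zero with $|\tau-\tau'|$. It follows successively that $x$, $\Phi$, $M$, $\pi$ and $\lambda$ are uniformly continuous in $\tau$.

Pairing the equation for $\partial_\tau x$ with $\lambda$ gives

$$\frac{\mathrm dJ}{\mathrm d\tau}=-\int_0^1|H_u|^2\,\mathrm dt+\lambda(0)\cdot\partial_\tau e_0+\int_0^1\lambda\cdot\partial_\tau e_f\,\mathrm dt-\pi\cdot\partial_\tau g . \tag{7}$$

For unbounded $b$, this identity is obtained by integrating first in $\tau$ and applying Tonelli's theorem to the first term. The other three terms decay exponentially, and $J$ is bounded. Thus $H_u(t,\cdot)$ is square integrable for a.e. $t$. It is also uniformly continuous, so it tends to zero. Dominated convergence gives Eq. (6). ■

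## III. CONVERGENCE FOR GENERIC COSTS

### A. Chains of approximate extremals

A *$(\delta,R)$-chain* for $p$ is a family $(z^s,u^s,\pi^s)$, $s\in[0,1]$, with the following properties.

i) Each $z^s$ is absolutely continuous and each $u^s$ is measurable. The map $s\mapsto z^s$ is continuous in the supremum norm, and $s\mapsto u^s(t)$ is continuous for a.e. $t$.

ii) $|u^s|\le r$, $|z^s|\le R$, $|\pi^s|\le R$, and $M(x^0,u^0)\ge R^{-1}I$.

iii) For every $s$,
$$|x^s(0)-x_{\rm in}|+|g(x^s(1))|+|\lambda^s(1)-\varphi_x-g_x^{\mathrm T}\pi^s|+\int_0^1\big(|\dot x^s-f|+|\dot\lambda^s+H_x|\big)\,\mathrm dt\le\delta .$$

iv) $\int_0^1\sup_s|H_u(t,z^s,u^s)|\,\mathrm dt\le\delta$.

The *width* of the chain is

$$\sup_s\|z^s-z^0\|_\infty+\int_0^1\sup_s|u^s-u^0|\,\mathrm dt+\big|\{t:\sigma_{\min}(H_{uu}(t,z^0,u^0))\le\delta\}\big|, \tag{8}$$

where $\sigma_{\min}$ is the least singular value. By Lemma 1, late segments of a regular evolution with $|u|\le r$ are chains with arbitrarily small $\delta$. We shall show that for generic $p$ such chains have small width.

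### B. Two auxiliary lemmas

For $0<\eta<1$, let

$$\Theta=[\eta,2\eta]\times[-\eta r/\sqrt m,\ \eta r/\sqrt m]^m .$$

Every $(b,d)\in\Theta$ satisfies $|d|\le rb$. We write $\mathbb E$ for the uniform average over $\Theta$.

**Lemma 2**: Let $h$ be a $C^1$ map from $\{|u|\le r+2\}$ to $\mathbb R^m$, and put $F(u)=h(u)+bu-d$. For $0<\gamma\le m^{-1/2}$ and $0<\kappa\le\infty$, let $\mathcal N_\kappa(b,d)$ count the closed cubes of the grid $\gamma\mathbb Z^m$ that contain a point with

$$|u|\le r+1,\qquad |F(u)|\le2\gamma,\qquad |\det F_u(u)|\le\kappa .$$

Then $\mathbb E\mathcal N_\infty\le C$. Also $\mathbb E\mathcal N_\kappa\le C\kappa^{1/m}$ once $\gamma$ is small in terms of $\kappa$, $\sup|h_u|$ and the modulus of continuity of $h_u$. The constant $C$ depends only on $\sup|h_u|$, $\eta$, $r$ and $m$.

**Proof**: Fix $b$. A given cube can be counted only if $d$ lies in a ball of radius $C\gamma$, which has probability at most $C\gamma^m$. There are $O(\gamma^{-m})$ cubes, and the first bound follows.

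For small $\gamma$, a cube counted in $\mathcal N_\kappa$ lies in $\{|\det(h_u+bI)|\le2\kappa\}$. The average of $\mathcal N_\kappa$ over $d$ is therefore at most $C$ times the volume of this set. For fixed $u$, the determinant is a monic polynomial of degree $m$ in $b$. The set of $b$ on which its modulus is at most $2\kappa$ has measure at most $2m(2\kappa)^{1/m}$. Averaging over $b$ gives the second bound. ■

**Lemma 3**: Let $D\ge1$ and $\varepsilon>0$. There are smooth $\varepsilon$-periodic functions $\rho_1,\dots,\rho_D$, of arbitrarily small $C^2$ norm, such that $P(y)=\sum_i\rho_i(y_i)$ has the following property. Let $Y:\mathbb R^D\to\mathbb R^D$ be any affine map and $Q$ any polynomial of degree at most two. On every connected set of critical points of $P\circ Y+Q$, each component of $Y$ has oscillation less than $\varepsilon$.

**Proof**: Let $K=2(D+1)^2$, which exceeds the dimension of the space of pairs $(Y,Q)$. Choose open intervals $I_1,\dots,I_K\subset(0,\varepsilon)$ with disjoint closures. Choose smooth $\varepsilon$-periodic functions $\chi_l$ equal to one on $I_l$ and to zero on the other intervals. Set $\rho_i=\sum_l\beta_{il}\chi_l$.

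Suppose that $Y_i$ oscillates by at least $\varepsilon$ on a connected critical set. By Sard's theorem, $P\circ Y+Q$ is constant on that set. Changing the constant term of $Q$, we may take the value to be zero. The set contains points $w_1,\dots,w_K$ with $Y_i(w_l)\in I_l+\varepsilon\mathbb Z$.

Consider the smooth map into $\mathbb R^K$ given by

$$\Xi(Y,Q,w_1,\dots,w_K)=\Big(-Q(w_l)-\sum_{i'\ne i}\rho_{i'}(Y_{i'}(w_l))\Big)_{l=1}^K .$$

It does not depend on $\beta_i=(\beta_{il})_l$. Near $w_l$, the function $\rho_i\circ Y_i$ is the constant $\beta_{il}$. So at the chosen point $\Xi=\beta_i$, and all derivatives of $\Xi$ in the $w_l$ vanish. Its rank there is less than $K$, and $\beta_i$ is a critical value of $\Xi$.

By Sard's theorem, these $\beta_i$ form a null set for each choice of the other coefficients. The set of all $\beta$ admitting such points $w_1,\dots,w_K$ is $\sigma$-compact, so it is null by Fubini's theorem. Hence almost every $\beta$ works for all $i$, and there are arbitrarily small ones. ■

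### C. Modification of the cost

**Proposition 1**: Let $R\ge1$ and $0<\eta<1$. There are $p_N\in\mathcal P_r$ with $\|p_N\|\le(4+3r)\eta$ such that the widths of the $(N^{-4},R)$-chains for $p_N$ tend to zero uniformly as $N\to\infty$.

**Proof**: The construction uses a large integer $\nu$, which is fixed before $N$. Constants $C$ depend on the data and on $r,R,\eta$, but not on $\nu$ or $N$. The symbol $o(1)$ refers to $N\to\infty$ with $\nu$ fixed. All estimates are uniform over chains and over $s$.

*Construction.* Take $\nu\ge2$ at least twice the supremum of $|\mathcal H_{uu}|$ on $\{|z|\le R,\ |u|\le r\}$. Choose a finite $1/\nu$-net of the ball $\{|u|\le r\}$. Inside each interval $((i-1)/\nu,i/\nu)$, place disjoint closed intervals of a common length $\ell\le1/\nu$, one for each point $c$ of the net. We call them *stiff intervals*. On the interval labelled $c$, put

$$b=\nu,\qquad d=\nu c .$$

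Take $\ell$ so small that these intervals contribute at most $\eta$ to $\int b$.

Outside the stiff intervals, put $(b,d)(t)=\theta(N't)$. Here $\theta$ is a continuous $1$-periodic curve that carries Lebesgue measure to the uniform measure on $\Theta$, for instance a Hilbert curve traversed forward and back. The integer $N'\ge N$ is so large that

$$|\mathcal H_u(t,z,u)-\mathcal H_u(t',z,u)|\le1/N\qquad\text{for } |t-t'|\le1/N',\ |z|\le R,\ |u|\le r .$$

Let $t_1<\dots<t_A$ be the endpoints of the stiff intervals. Apply Lemma 3 with $D=nA$ and $\varepsilon=\ell/\nu^2$. Group the coordinates to write $P(y)=\sum_\alpha P_\alpha(y_\alpha)$ with $y_\alpha\in\mathbb R^n$, and arrange that $\sum_\alpha\|P_\alpha\|_{C^2}\le\eta$. Define

$$k(t,x)=\sum_{\alpha=1}^A\mathbf 1_{[t_\alpha,\,t_\alpha+N^{-2}]}(t)\,P_\alpha(Nx). \tag{9}$$

We call the intervals in Eq. (9) *pulse intervals*. We have $\int\|k\|_{C^2}\,\mathrm dt\le\eta$, and the bound on $\|p_N\|$ follows. We also have $\int\sup_x|k_x|\,\mathrm dt\le\eta/N$.

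In Steps 1–3 we consider an $(N^{-4},R)$-chain with $\sup_s\|z^s-z^0\|_\infty\le1/N$, and write

$$\zeta=(\xi,\mu)=N(z^s-z^0),\qquad\|\zeta\|_\infty\le1 .$$

*Step 1: linearization.* Let $X$ be the union of the pulse intervals and the set where $\sup_s|H_u|>N^{-2}$. Property iv) gives $|X|\le(A+1)N^{-2}$.

On each period $[\bar t,\bar t+1/N')$, with $\bar t\in\mathbb Z/N'$, apply Lemma 2 to $h=\mathcal H_u(\bar t,z^0(\bar t),\cdot)$. The function $z^0$ varies by at most $C/N$ on the period. Hence, for $t$ outside $X$ and the stiff intervals, the connected set $Z_t=\{u^s(t):s\in[0,1]\}$ lies in $\{|F|\le\gamma\}$. Here $\gamma=C_0/N$ for a constant $C_0$, and $F$ is taken at $(b,d)=\theta(N't)$.

The curve $\theta(N't)$ is exactly equidistributed on each period. For fixed $\kappa\in(0,1)$, large $N$ and every interval $I$, we therefore have

$$\int_I\mathcal N_\infty\,\mathrm dt\le C(|I|+1/N),\qquad \int_0^1\mathcal N_{2\kappa}\,\mathrm dt\le C\kappa^{1/m}. \tag{10}$$

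Call $t\notin X$ *good* if it lies in a stiff interval or if $|\det F_u(u^0(t))|>\kappa$. Define

$$\Gamma(t)=H_{uu}(t,z^0(t),u^0(t))^{-1}\ \text{ at good times},\qquad \Gamma(t)=0\ \text{ otherwise}.$$

First consider a good time outside the stiff intervals. Then $\sigma:=\sigma_{\min}(F_u(u^0))\ge\kappa/C$. On a ball about $u^0$ whose radius does not depend on $N$, we have $|F(u)-F(u^0)|\ge\frac12\sigma|u-u^0|$. The connected set $Z_t$ cannot leave this ball when $N$ is large, so $\operatorname{diam}Z_t\le C\gamma/\kappa$. The matrices $H_{uu}(t,z^0,u^0)$ and $F_u(u^0)$ differ by $o(1)$, so $\Gamma$ is well defined. Since $H_u=O(N^{-2})$ along the chain, Taylor's formula gives

$$N(u^s-u^0)=v+o(1),\qquad v:=-\Gamma(\mathcal H_{ux}\xi+f_u^{\mathrm T}\mu). \tag{11}$$

From now on, coefficients are evaluated along $(z^0,u^0)$.

At the same time $t$, take the segment of length $\gamma/(2\sigma)$ from $u^0$ in a least singular direction of $F_u(u^0)$. For large $N$ it lies in $\{|F|\le2\gamma,\ |u|\le r+1\}$. Its length is thus at most $\sqrt m\,\gamma\mathcal N_\infty$, which gives $|\Gamma|\le C\mathcal N_\infty$.

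At good times in the stiff intervals, $H_{uu}\ge\frac\nu2I$. So Eq. (11) holds there too, and $|\Gamma|\le2/\nu$.

Now consider $t\notin X$ that is not good. Then $|\det F_u|\le2\kappa$ on all of $Z_t$. Otherwise the preceding argument, centred at a point where the determinant exceeds $2\kappa$ in modulus, would give $\operatorname{diam}Z_t=o(1)$ and make $t$ good. Since $Z_t$ is connected,

$$\operatorname{diam}Z_t\le\sqrt m\,\gamma\,\mathcal N_{2\kappa},\qquad \mathcal N_{2\kappa}\ge1 .$$

By Eq. (10), these times have measure at most $C\kappa^{1/m}$, and they contribute at most $C\kappa^{1/m}$ to $N\int\sup_s|u^s-u^0|\,\mathrm dt$. The set $X$ contributes $o(1)$.

The perturbation $p_N$ does not involve $\kappa$. We may therefore let $\kappa=\kappa_N\to0$ so slowly that all the preceding $o(1)$ terms still vanish and $N\kappa_N\to\infty$. Subtracting the state and costate equations at $s$ and at $0$ gives

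$$\begin{aligned}\dot\xi&=f_x\xi+f_uv+E_1,\\ \dot\mu&=-\mathcal H_{xx}\xi-f_x^{\mathrm T}\mu-\mathcal H_{xu}v-N\big(k_x(t,x^s)-k_x(t,x^0)\big)+E_2,\end{aligned}\tag{12}$$

where

$$\int_0^1(|E_1|+|E_2|)\,\mathrm dt=o(1),\qquad \int_I|\Gamma|\,\mathrm dt\le C|I|+o(1). \tag{13}$$

The same estimates show that the second and third terms of Eq. (8) are $o(1)$.

The Gramian bound makes $g_x^{\mathrm T}$ uniformly injective at $x^0(1)$. Hence $\varpi=N(\pi^s-\pi^0)$ is bounded, and the boundary conditions give

$$\xi(0)=o(1),\qquad g_x\xi(1)=o(1),\qquad \mu(1)=S\xi(1)+g_x^{\mathrm T}\varpi+o(1). \tag{14}$$

Here $S$ is the Hessian of $\varphi+\pi^0\cdot g$ at $x^0(1)$.

*Step 2: pinning the state.* We claim that, for large $N$,

$$|\xi(t_\alpha)|\le2\sqrt n\,\varepsilon\qquad\text{for all }\alpha\text{ and }s. \tag{15}$$

On a pulse interval, $Nx^s$ varies by $O(1/N)$. With $y_\alpha=Nx^0(t_\alpha)$, the $k$ term of Eq. (12) therefore changes $\mu$ by $-\sigma_\alpha+o(1)$, where

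$$\sigma_\alpha=\nabla P_\alpha(y_\alpha+\xi(t_\alpha))-\nabla P_\alpha(y_\alpha).$$

Without the $k$ term and the errors, Eq. (12) is a linear Hamiltonian system, because $\Gamma$ is symmetric. By Eq. (13), its transition matrices are bounded by a constant $C$. Put $t_0=0$, $t_{A+1}=1$ and $\sigma_0=0$. If $\Psi_\alpha$ is the symplectic transition matrix from $t_\alpha$ to $t_{\alpha+1}$, then

$$\zeta(t_{\alpha+1})=\Psi_\alpha\big(\zeta(t_\alpha)-(0,\sigma_\alpha)\big)+o(1). \tag{16}$$

Suppose that Eq. (15) fails for a sequence of chains with $N\to\infty$. Pass to a subsequence along which $\Psi_\alpha$, $S$, $g_x$ and $y=(y_\alpha)$ modulo $\varepsilon$ converge. We may also assume that the connected sets $\{(\xi(t_\alpha))_{\alpha=1}^A:s\in[0,1]\}\subset\mathbb R^D$ converge in the Hausdorff metric. Their limit $\mathcal C$ is connected and contains $0$.

Consider the limiting relations (14) and (16) without errors, now regarding $\sigma_1,\dots,\sigma_A$ as free variables. Let $V\subset\mathbb R^D\times\mathbb R^D$ be the linear space of pairs $(w,\sigma)=((\xi(t_\alpha)),(\sigma_\alpha))$ that occur in their solutions. By compactness,

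$$\big(w,\nabla P(y+w)-\nabla P(y)\big)\in V\qquad\text{for every }w\in\mathcal C. \tag{17}$$

For two solutions, the symplectic product $\xi\cdot\mu'-\mu\cdot\xi'$ vanishes at both ends by Eq. (14). It is preserved by each $\Psi_\alpha$. Summing its jumps gives

$$\sigma\cdot w'=\sigma'\cdot w\qquad\text{for all }(w,\sigma),(w',\sigma')\in V .$$

Let $W$ be the projection of $V$ on its first factor. This identity shows that $B(w,w')=\sigma\cdot w'$ is a well-defined symmetric bilinear form on $W$.

Let $\Pi$ be the orthogonal projection onto $W$. By Eq. (17), every point of $\mathcal C$ lies in $W$ and is a critical point of

$$w\mapsto P(y+\Pi w)-\nabla P(y)\cdot\Pi w-\tfrac12B(\Pi w,\Pi w).$$

By Lemma 3, all coordinates on $\mathcal C$ are smaller than $\varepsilon$ in modulus. This contradicts the failure of Eq. (15).

*Step 3: pinning the costate.* Write $o_\nu(1)$ for a quantity whose upper limit as $N\to\infty$ tends to zero as $\nu\to\infty$.

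By Eq. (15), the $k$ term of Eq. (12) has $L^1$ norm at most $C\varepsilon+o(1)$. With Eq. (13), it follows that $\zeta$ oscillates by at most $C|I|+C\varepsilon+o(1)$ on any interval $I$. Every time is within $1/\nu$ of some $t_\alpha$, so

$$\|\xi\|_\infty\le C/\nu+o(1). \tag{18}$$

Take a stiff interval $[t',t'']$ with label $c$. Outside $X$, we have there

$$|u^0-c|\le C/\nu,\qquad \Gamma=\nu^{-1}\big(I+O(1/\nu)\big).$$

Thus $|v|\le C/\nu$. Eqs. (12), (15) and (18) then give $|\xi|\le C\ell/\nu+o(1)$ on the interval. Put $B_c=f_u(t',x^0(t'),c)$. Integrating the first line of Eq. (12) yields

$$\xi(t'')-\xi(t')=-\frac\ell\nu\Big(B_cB_c^{\mathrm T}\mu(t')+o_\nu(1)\Big).$$

The left side is at most $C\varepsilon=C\ell/\nu^2$. Hence $B_cB_c^{\mathrm T}\mu(t')=o_\nu(1)$, and so $B_c^{\mathrm T}\mu(t')=o_\nu(1)$.

The labels form a $1/\nu$-net, and each label occurs within $1/\nu$ of every time. Uniform continuity of $f_u$ now gives

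$$\sup_{t,\ |u|\le r}|f_u(t,x^0(t),u)^{\mathrm T}\mu(t)|=o_\nu(1). \tag{19}$$

Eqs. (11), (13), (18) and (19) imply $\int|v|\,\mathrm dt=o_\nu(1)$. The second line of Eq. (12), together with Eq. (14), therefore gives

$$\mu(t)=\Phi(1,t)^{\mathrm T}g_x^{\mathrm T}\varpi+o_\nu(1).$$

By Eq. (19) again, $\varpi^{\mathrm T}M\varpi=o_\nu(1)$. Since $M\ge R^{-1}I$, we obtain $\varpi=o_\nu(1)$. Hence $\|\zeta\|_\infty=o_\nu(1)$.

*Step 4: conclusion.* Fix $\nu$ so large that $\|\zeta\|_\infty\le\frac12$ for all large $N$. Suppose that an $(N^{-4},R)$-chain reached $\|z^s-z^0\|_\infty=1/N$. Its restriction up to the first such $s$ would be a chain contradicting this bound. Thus every $(N^{-4},R)$-chain satisfies $\sup_s\|z^s-z^0\|_\infty<1/N$. Step 1 then applies to it and bounds the other two terms of Eq. (8). ■

### D. Mathematical validation

We say that an evolution *converges* if, as $\tau\to\infty$, $z(\cdot,\tau)$ converges uniformly, $\pi(\tau)$ converges, and $u(t,\tau)$ converges for a.e. $t$. For a regular evolution, the controls then also converge in every $L^a$ with $a<\infty$.

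**Theorem 1**: Fix $f,L,\varphi,g,x_{\rm in}$ and $r$. For generic $p\in\mathcal P_r$, every regular evolution of Problem 1 with $|u|\le r$ converges, for all gains and all guesses. Its limit is an extremal with $\det H_{uu}\ne0$ a.e.

**Proof**: For positive integers $R,j$, consider the set of $p$ for which there is $\delta>0$ such that every $(\delta,R)$-chain has width at most $1/j$. Let $\mathcal G_{R,j}$ be its interior.

Suppose that all $(\delta,R)$-chains for $p$ have width at most $1/(2j)$. If $p'$ is close to $p$, every $(\delta/2,R)$-chain for $p'$ is a $(\delta,R)$-chain for $p$. The third term of its width for $p'$ exceeds that for $p$ by at most $2\|b-b'\|_{L^1}/\delta$. Hence $p\in\mathcal G_{R,j}$.

Any element of $\mathcal P_r$ that is continuous in time can be absorbed into $L$. Proposition 1 then gives points of $\mathcal G_{R,j}$ arbitrarily near it. So each $\mathcal G_{R,j}$ is open and dense. Let $p$ belong to their intersection.

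Take a regular evolution with $|u|\le r$. By Lemma 1 and the exponential decay of the defects, there is an $R$ with the following property. For each $\delta>0$ and all sufficiently large $T$, every segment $[T,T']$ of the evolution is a $(\delta,R)$-chain. Letting $T'\to\infty$, we obtain

$$\sup_{\tau\ge T}\|z(\cdot,\tau)-z(\cdot,T)\|_\infty+\int_0^1\sup_{\tau\ge T}|u(t,\tau)-u(t,T)|\,\mathrm dt\longrightarrow0\qquad(T\to\infty).$$

Thus $z$ converges uniformly. The oscillation of $u(t,\cdot)$ on $[T,\infty)$ decreases with $T$ and tends to zero in $L^1$, so $u$ converges a.e. The multiplier converges because $g_x^{\mathrm T}$ is uniformly injective.

Passing to the limit in Eqs. (3), (4) and (6) shows that the limit is an extremal. As a constant family, it is a $(\delta,R)$-chain for every $\delta$. So the set where $\det H_{uu}=0$ has measure at most $1/j$ for every $j$. ■

The sets $\mathcal G_{R,j}$ do not refer to the MEPDE. The same generic costs therefore force convergence of any continuous process whose late segments are $(\delta,R)$-chains with fixed $R$ and $\delta\to0$.

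**Theorem 2**: Let $q=0$ and $k=0$, and replace $\varphi$ by $\varphi+\psi$. For generic $(\psi,b,d)$ in $C_b^2(\mathbb R^n)\times C([0,1];\mathbb R\times\mathbb R^m)$, every regular evolution converges to an extremal with $\det H_{uu}\ne0$ a.e.

**Proof**: We repeat the proof of Theorem 1 for each integer $r$ and intersect the resulting generic sets. Continuous $b,d$ can be absorbed into $L$, and $\psi$ into $\varphi$. Only the construction in Proposition 1 needs to be changed.

Omit the stiff and pulse intervals. Put $(b,d)=\theta(N't)$ everywhere and $\psi(x)=N^{-2}P(Nx)$, where $P$ is given by Lemma 3 with $D=n$, period $\varepsilon$ and $\|P\|_{C^2}\le\eta$. This perturbation is $O(\eta)$ in the present norm.

Step 1 is unchanged, except that the terminal relation becomes

$$\mu(1)-\sigma=S\xi(1)+o(1),\qquad \sigma=\nabla P(y+\xi(1))-\nabla P(y),\qquad y=Nx^0(1).$$

This is the situation of Step 2 with one jump at $t=1$. Hence $|\xi(1)|\le2\sqrt n\,\varepsilon$, and so $|\zeta(1)|\le C\varepsilon+o(1)$. Solving Eq. (12) backward gives $\|\zeta\|_\infty\le C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, Step 4 applies. ■

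### E. The Legendre–Clebsch condition

Every extremal is an equilibrium of the MEPDE. The type of the limit can therefore be restricted only by restricting the guess.

**Lemma 4**: Fix Problem 1. Let $\mathcal Z$ be a set of continuous maps $[0,1]\times[0,\infty)\to\mathbb R^{2n}$ that is compact for locally uniform convergence. For generic $u_0\in C([0,1];\mathbb R^m)$, the following holds for every $z\in\mathcal Z$ and a.e. $t$. If $z(t,\tau)$ and the solution of

$$\partial_\tau u=-H_u(t,z(t,\tau),u),\qquad u(0)=u_0(t) \tag{20}$$

converge as $\tau\to\infty$, then $H_{uu}\ge0$ at their limit.

**Proof**: By Lusin's theorem, countably many compact sets on which $b,d$ are continuous cover almost all of $[0,1]$. Choose one of them, $\Sigma$. Choose also a closed rational ball $O\subset\mathbb R^m$, an integer $T$, a rational $\beta>0$, and a rational symmetric matrix $Q$ with a positive eigenvalue.

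Let $\mathcal T\subset\Sigma\times\mathcal Z\times\mathbb R^m$ consist of the triples $(t,z,a)$ satisfying two conditions:

i) The solution of Eq. (20) with initial value $a$ satisfies $|u|\le T$ for all $\tau\ge0$, and lies in $O$ for $\tau\ge T$.

ii) $-(QH_{uu}+H_{uu}Q)\ge2\beta Q$ at $(t,z(t,\tau),u')$, for all $u'\in O$ and $\tau\ge T$.

The set $\mathcal T$ is closed, by continuous dependence of solutions.

These countably many sets cover every case of convergence, with $t$ in one of the sets $\Sigma$, to a point where $H_{uu}$ has a negative eigenvalue. Indeed, let $\Pi$ project onto the lowest eigenspace there, and put $Q=2\Pi-I$. For $\beta$ slightly below the modulus of the lowest eigenvalue, the inequality in ii) is strict at the limit. It persists for nearby rational $Q,\beta$, a small ball $O$ and large $T$.

For fixed $(t,z)$, the section of $\mathcal T$ is Lebesgue null. To see this, let $y$ be the difference of two solutions from the section. For $\tau\ge T$, condition ii) gives $\partial_\tau(y^{\mathrm T}Qy)\ge2\beta\,y^{\mathrm T}Qy$. Since $y$ is bounded, $y^{\mathrm T}Qy\le0$ at time $T$. So the image of the section at time $T$ meets each line parallel to a positive eigenvector of $Q$ at most once. This compact image is null, and the backward flow is locally Lipschitz.

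Let $\mathcal B_j$ be the set of $u_0$ for which some $z\in\mathcal Z$ satisfies

$$|\{t:(t,z,u_0(t))\in\mathcal T\}|\ge1/j .$$

It is closed, by compactness of $\mathcal Z$ and Fatou's lemma. Suppose it contains a ball about $u_0$. Then it contains $u_0+\vartheta(Nt)$ for all $N$, where $\vartheta$ is a continuous periodic curve equidistributed in a small cube. Along a subsequence, the corresponding $z_N$ converge to some $z\in\mathcal Z$.

The images of $\mathrm dt$ under $t\mapsto(t,z_N,u_0(t)+\vartheta(Nt))$ converge weakly. In the limit measure, the last variable is uniform on a cube for each $t$, so $\mathcal T$ has mass zero. But $\mathcal T$ is closed and has mass at least $1/j$ along the sequence, which is a contradiction. Thus each $\mathcal B_j$ is nowhere dense. Removing all of them, for all $\mathcal T$, proves the lemma. ■

**Theorem 3**: Fix Problem 1 and the gains. For a generic continuous initial control and every Lipschitz state guess, the limit of a convergent regular evolution satisfies $H_{uu}\ge0$ a.e. If the cost is generic as in Theorem 1 or Theorem 2, the evolutions covered there converge to extremals with $H_{uu}>0$ a.e.

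**Proof**: By Lemma 1 and the Arzelà–Ascoli theorem, the functions $z$ of all regular evolutions lie in a countable union of compact sets $\mathcal Z$. Apply Lemma 4 to each of them. The last assertion follows because $\det H_{uu}\ne0$ a.e. ■

## IV. Illustrative Examples

The first example is a nonconvex class in which Assumption 1 holds automatically.

**Example 1**: Let $L=\frac12|u|^2+L_1(t,x,u)$. Suppose that the first derivatives of $f,L_1,\varphi,g$ in $(x,u)$ are bounded, and that $M^{-1}$ is bounded over all pairs $(x,u)$. The last condition is void for $q=0$. It also holds for controllable linear dynamics with an affine constraint of full rank. The function $L_1$ may create many wells in $u$.

Fix the gains, and consider all guesses whose control is bounded by a given number and whose state is bounded by it in Lipschitz norm. We claim that, for large $r$ and $\|p\|\le r^{-2}$, all their evolutions are regular with $|u|\le r$.

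As long as $|u|\le2r$, Eqs. (3) and (5) give

$$|\pi|+\|\lambda\|_\infty\le C(1+\|u\|_{L^2}),$$

with $C$ independent of $r\ge1$. We also have $J(0)\le C$ and $J\ge\frac14\|u\|_{L^2}^2-C$. By Eq. (7), $\mathrm dJ/\mathrm d\tau\le Ce^{-a\tau}(J+C)$ for some $a>0$. So $J$, $x$ and $\lambda$ are bounded independently of $r$, and $|(L_1)_u+f_u^{\mathrm T}\lambda|\le C_1$.

Take $r$ larger than $C_1$ and the bound on the guesses. For $|u|\ge r$,

$$u\cdot H_u\ge|u|(|u|-C_1)+b|u|(|u|-r)>0 .$$

The ball $|u|\le r$ is thus invariant, which proves the claim. By Theorem 1, one generic small perturbation makes the evolutions from all these guesses converge.

The next two examples show that the perturbation cannot be omitted.

**Example 2**: Take $\dot x=u$, $x(0)=x(1)=0$, $L=\frac14(u^2-1)^2$, $\varphi=0$ and $p=0$. Then $M=1$, and for feasible guesses the MEPDE is

$$\partial_\tau u=-(u^3-u)+\int_0^1(u^3-u)\,\mathrm dt .$$

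Park and Pego [10] constructed bounded solutions of mean zero that do not converge in $L^2$. Consequently, Theorem 1 of Ref. [3] cannot be read as asserting the existence of a limit for every problem and guess.

The initial data in Ref. [10] are very special. In the last example, convergence fails for generic guesses in an open set.

**Example 3**: Let $x\in\mathbb R^2$, $q=0$, $p=0$, and

$$\dot x=u_2(\cos u_1,\sin u_1),\qquad x(0)=0,\qquad J=\int_0^1\Big(\tfrac12|x|^2+16u_2^2(u_2-1)^2\Big)\,\mathrm dt .$$

The data are analytic, and $u_2=0$ is optimal. Take the state guess $x=0$ and a continuous control guess with $\frac34<u_2<\frac54$.

While $u_2\in[\frac34,\frac54]$, we have $|\dot x|\le\frac52$, and hence $|x|,|\lambda|\le\frac52$. The derivative of $16u_2^2(u_2-1)^2$ is $-3$ at $\frac34$ and $15$ at $\frac54$. The interval is therefore invariant, and the evolution is global. Since the data are periodic in $u_1$, the functions $z$ are uniformly bounded and uniformly Lipschitz in $(t,\tau)$. So Lemma 4 applies.

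Suppose the controls converge a.e. from a generic guess in this open set. Then $z$ converges as well, and the limit satisfies Eqs. (2) and (3). Lemma 4 gives $0\le H_{u_1u_1}=-\lambda\cdot\dot x$ a.e. Hence

$$\frac{\mathrm d}{\mathrm dt}(\lambda\cdot x)=-|x|^2+\lambda\cdot\dot x\le-|x|^2 .$$

Because $x(0)=0$ and $\lambda(1)=0$, integration forces $x\equiv0$. This contradicts $|\dot x|\ge\frac34$. Thus the controls fail to converge a.e. for a generic guess in the open set.

## V. Conclusion

For a generic cost, every regular solution of the MEPDE that respects the chosen control bound converges to one extremal, with no convexity or analyticity assumption. For a generic continuous initial control, that extremal satisfies the strengthened Legendre–Clebsch condition almost everywhere. The examples show that some condition on the problem is necessary, even for analytic data and generic guesses.

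Boundedness and uniform controllability remain hypotheses outside classes such as Example 1, and the limit need not be a global minimizer. Genericity is proved in the $C^2$ topology and, in the presence of terminal constraints, for perturbations that are only integrable in time. We have not settled genericity in the $C^\infty$ topology, nor the cases of free terminal time and terminal inequalities.
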